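# Secret Sharing from Correlated Random Variables: The Capacity Is Uncomputable for a Binary Dealer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dealer observes independent uniform bits, and $J$ participants observe correlated symbols. One public message must give the authorized sets a common secret that the other sets cannot learn. We prove that the capacity of this problem is uncomputable. For every $t$-out-of-$J$ threshold structure with $J\ge5$ and $1<t<J$, and every public rate of at least one bit per sample, no algorithm takes a rational source distribution and an accuracy and returns the capacity to that accuracy. The two remaining thresholds have single-letter capacities. Uncomputability also holds for two receivers and two eavesdroppers with binary-input symmetric channels, in both the source model and the wiretap model. The participants' alphabets are finite but not bounded in advance. The proof starts from the undecidability theorem of Bowen, Chapman, Lubotzky, and Vidick, and rests on showing that four symmetric channels can test the pairwise correlations of an arbitrary binary code.

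## I. Introduction

Secret sharing [1], [2] lets designated sets of participants recover a secret and keeps it from all other sets. In the source model, the private links from the dealer are replaced by correlated observations and a one-way public channel. Sultana and Chou [3] study this model when the dealer's observations are binary. They give an explicit scheme for the best known achievable rate and determine the capacity when all participants are needed and communication is unlimited. They leave open the converse for general access structures and rates.

### A. Contributions

We show that no computable converse is tight in general. For $J\ge5$ and a public rate of at least one bit, the $t$-out-of-$J$ capacity is computable if and only if $t\in\{1,J\}$. Consequently, neither the rate of [3] nor any fixed multi-letter extension of it is the capacity.

A binary alphabet leaves no room to store an undecidable problem inside a source symbol. We store it in the correlations that a good code must create between samples. There are three steps.

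1. We design a score for pairs of bits such that the largest total score per bit, over all joint laws, is uncomputable.
2. We realize this score, with a one-sided error, as a mixed second derivative of mutual information with respect to a symmetric channel. Four channels at the corners of a parallelogram measure this derivative.
3. We construct a perturbation of a channel that adds an almost constant amount of information. It converts a signed sum of four mutual informations into a secret capacity.

### B. Related works

The one-way capacity for one receiver and one eavesdropper is single-letter [4], [5]. Achievable rates for compound sources appear in [6], and the scalar Gaussian secret sharing capacity in [7]. Compound wiretap channels are studied in [8], [9], and their basic lower bound is known not to be tight [10].

Uncomputability is known for channels with memory [11], and undecidability for network coding [12] and limits of entropy functions [13]. Recent preprints prove uncomputability of quantum capacity [14] and of Gaussian network capacity [15]. There, the channel dimension or the network is part of the instance. Here the input alphabet is binary and the number of terminals is fixed.

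Our source of hardness is the gap theorem for subgroup tests [16], [17], which builds on [18]. Its use in a capacity problem already appears in [14]. The derivative identities of Lemma 6 are of a kind familiar from EXIT analysis [19], [20]. To our knowledge, the three steps above are new.

### C. Organization of the paper

Sections III and IV contain the model and the results. Section V states an auxiliary theorem, which Section VI proves. Sections VII and VIII prove the main results, and Section IX lists open questions.

## II. Notation

Write $[n]=\{1,\dots,n\}$. Bits take values in $\{\pm1\}$. The public rate $R_p$ is in bits, and all other information quantities are in nats.

A *symmetric channel* is a finitely supported probability measure $q$ on $[0,1]$. It draws $\rho\sim q$, flips its input with probability $(1-\rho)/2$, and outputs $\rho$ and the resulting bit. The case $\rho=0$ is an *erasure*. For $X^n\sim\mu$ sent through $n$ independent uses of $q$, put
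$$F_\mu(q)=\tfrac1n I(X^n;Y^n).$$
A channel $q$ is *more capable* than $q'$ if $F_\mu(q)\ge F_\mu(q')$ for all $\mu$.

A *direction* $v$ is a finitely supported signed measure on $[0,1]$ of total mass zero. Its total variation is $\|v\|$. Finally,
$$\varphi(z)=\tfrac{1+z}{2}\ln(1+z)+\tfrac{1-z}{2}\ln(1-z)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}.$$

## III. Problem Statement

We use the model of [3]. A memoryless source $p_{XY_{[J]}}$ has a binary component $X$ and finite components $Y_1,\dots,Y_J$. The authorized sets form a monotone family $\mathbb A$, and $\mathbb U\subseteq2^{[J]}\setminus\mathbb A$.

**Definition 1.** The dealer computes from $X^N$ a public message $M$ of at most $NR_p$ bits and a secret $S\in\mathcal S$. Each $\mathcal A\in\mathbb A$ estimates $S$ from $(M,Y_{\mathcal A}^N)$. A rate $\lim\frac1N\ln|\mathcal S|$ is achievable if all error probabilities, all leakages $I(S;MY^N_{\mathcal U})$ with $\mathcal U\in\mathbb U$, and $\ln|\mathcal S|-H(S)$ tend to zero. The supremum of achievable rates is $C_s(R_p)$.

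**Definition 2.** Consider a class of sources with rational probabilities. The capacity is *computable* on this class if an algorithm, given a source and a positive rational accuracy, approximates the capacity to that accuracy. It is *upper semicomputable* if an algorithm, given a source and a rational $R$, halts exactly when the capacity is less than $R$.

A computable capacity is upper semicomputable. So is a capacity that equals the infimum of an algorithmically generated sequence of converse bounds.

We use the following known result. Its explicit version for binary alphabets is [3, Th. 1].

**Lemma 1** ([6]). For any finite source and finite auxiliaries $U-V-X-Y_{[J]}$, the rate
$$\min_{\mathcal A\in\mathbb A}I(V;Y_{\mathcal A}|U)-\max_{\mathcal U\in\mathbb U}I(V;Y_{\mathcal U}|U)\tag{1}$$
is achievable if
$$R_p\ln2>\max_{\mathcal A}I(U;X|Y_{\mathcal A})+\max_{\mathcal A}I(V;X|UY_{\mathcal A}).$$

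When (1) is positive, the right side of the last inequality is less than $I(U;X)+I(V;X|U)\le H(X)$. Hence, for a binary dealer and $R_p\ge1$, Lemma 1 applies to blocks of any length with no further constraint.

## IV. Main Results

Throughout, $R_p\in[1,\infty]$ is fixed and $X$ is uniform.

### A. Secret Sharing

**Proposition 1.** Let $J=4$, let $\mathbb A$ consist of the sets containing $1$ or $2$, and let $\mathbb U=\{\{3\},\{4\}\}$. Consider the sources in which $Y_1,\dots,Y_4$ are obtained from $X$ through independent symmetric channels $W_1,\dots,W_4$ with rational parameters, where $W_1$ and $W_2$ are each more capable than $W_3$ and $W_4$. On this class, $C_s(R_p)$ is not upper semicomputable.

*Proof.* See Section VII, which uses the auxiliary result of Section V. ∎

**Theorem 1.** Fix $\mathbb A$ and let $\mathbb U=2^{[J]}\setminus\mathbb A$. Suppose there are distinct minimal authorized sets $\mathcal A_1,\mathcal A_2$ and distinct maximal unauthorized sets $\mathcal U_1,\mathcal U_2$ with $\mathcal U_i\not\subseteq\mathcal A_j$ for all $i,j$. Then $C_s(R_p)$ is not upper semicomputable on the rational sources with uniform binary $X$. In particular, it is not computable.

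*Proof.* See Section VIII. ∎

**Corollary 1.** For $J\ge5$, the capacity of the $t$-out-of-$J$ structure is computable if and only if $t\in\{1,J\}$.

*Proof.* For $t=J$, the capacity is $\min_{\mathcal U\subsetneq[J]}I(X;Y_{[J]}|Y_{\mathcal U})$, as in [3, Cor. 1]. For $t=1$, it is $\min_jI(X;Y_j)$. Both follow from Lemma 1 and the converse in [4].

For $1<t<J$, take two $t$-sets with $t-1$ common elements. Together they contain $2t-1$ sets of size $t-1$. Since $\binom J{t-1}\ge2t+1$, two other such sets exist, and Theorem 1 applies. ∎

Let $R^{(k)}$ be the best rate per sample given by (1) on blocks of $k$ samples.

**Corollary 2.** In the setting of Theorem 1, no algorithm finds, from a source and an accuracy, a $k$ such that $R^{(k)}$ is within that accuracy of capacity. In particular, for each $k$, some source has $R^{(k)}<C_s(R_p)$.

*Proof.* The support lemma [21] bounds the alphabets of $U$ and $V$, so $R^{(k)}$ is computable. Such an algorithm would therefore compute the capacity. ∎

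### B. Application to Wiretap Channels

**Corollary 3.** The secrecy capacity of a compound wiretap channel with two receivers and two eavesdroppers is not upper semicomputable, even for the binary-input symmetric channels of Proposition 1.

*Proof.* See the end of Section VII. ∎

## V. Auxiliary Result

Let $\pi$ be the law of a pair of bits. Flip the two bits independently with probabilities $(1-\rho)/2$ and $(1-\rho')/2$, and let $I_\pi(\rho,\rho')$ be the mutual information between the results. For directions $v,w$, define
$$\Gamma(\pi)=-\iint\big[I_\pi(\rho,\rho')+I_\pi(\rho',\rho)\big]\,dv(\rho)\,dw(\rho').\tag{2}$$
Then $|\Gamma|\le2\|v\|\|w\|$, and $\Gamma$ vanishes on independent pairs.

For a law $\mu$ on $\{\pm1\}^n$, let $\mu_{ij}$ be the law of $(X_i,X_j)$. Call $\mu$ *$(\Delta,\nu)$-local* if:

- there is a graph on $[n]$ of maximum degree at most $\Delta$ such that any two disjoint sets of coordinates with no edge between them are independent;
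- $|\mathbb E[X_i\mid (X_j)_{j\ne i}]|\le1-\nu$ for every $i$.

**Theorem 2.** From a Turing machine one can compute rationals $\gamma,\nu\in(0,1)$, an integer $\Delta$, and directions $v,w$ with rational weights and rational support in $[0,1/3]$, such that:

(a) if the machine halts, some $(\Delta,\nu)$-local law $\mu$, of some length $n$, satisfies $\sum_{i<j}\Gamma(\mu_{ij})\ge(1-\gamma/4)n$;

(b) otherwise, every law $\mu$ of every length $n$ satisfies $\sum_{i<j}\Gamma(\mu_{ij})\le(1-\gamma)n$.

## VI. Proof of Theorem 2

We first obtain the gap for a combinatorial score $\Phi$. We then find $v,w$ such that $\Gamma\le\Phi$ everywhere, with near equality on the pairs needed for (a).

### A. Permutation Tests

Let $\Sigma$ be a finite set of letters arranged in pairs $\sigma,\sigma^{-1}$. A *finite action* assigns to each pair two mutually inverse permutations of a nonempty finite set $\Omega$. Words act with the rightmost letter first. Let $\mathcal W$ be the set of words of length at most $r$, including the empty word $e$. Given a family $\mathcal D$ of subsets of $\mathcal W$, an element $x\in\Omega$ *passes* if $\{\omega\in\mathcal W:\omega x=x\}\in\mathcal D$.

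**Lemma 2** ([16, Ths. 7.3 and 7.4], [17, Th. 1.1]). From a Turing machine one can compute $\Sigma$, $r\ge2$, $\mathcal D$, and a rational $\gamma_0\in(0,1]$ with the following property. If the machine halts, there is a finite action in which every element passes. Otherwise, at least a fraction $\gamma_0$ of the elements fail in every finite action.

In [16], a test is a distribution over finitely many conditions of this form. Taking the conjunction of those with positive probability preserves both assertions.

### B. A Score for Pairs

Set
$$Q=|\mathcal W|^2,\quad B=2^{Q+1},\quad \zeta=\frac1{10B^2},\quad \epsilon=\frac{\zeta}{8B^2},\quad L=8B,\quad\gamma=\frac{\gamma_0}{4B^4},\quad\Delta=2Q.$$
Elements of $[Q]$ are *colors*. For $\mathcal C\subseteq[Q]$, let $m(\mathcal C)=\sum_{\ell\in\mathcal C}2^\ell\le B-2$. This integer determines $\mathcal C$.

**Types.** A *point type* is a color $\ell$, and its palette is $\{\ell\}$. A *ball type* is a map $\kappa:\mathcal W\to[Q]$ such that:

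- (T1) $\{\omega:\kappa(\omega)=\kappa(e)\}$ belongs to $\mathcal D$ and contains every word $\sigma^{-1}\sigma$;
- (T2) if $\kappa(\omega)=\kappa(e)$ and $|\omega|<r$, then $\kappa(\sigma\omega)=\kappa(\sigma)$ for all $\sigma\in\Sigma$.

Its palette is $\kappa(\mathcal W)$ and its center color is $\kappa(e)$. Write $\mathcal P_a$ for the palette of a type $a$.

For types $a,b$, we declare certain sets $\mathcal C\subseteq\mathcal P_a\cap\mathcal P_b$ *admissible*. For two point types, only $\emptyset$ is admissible. For a point type and a ball type, every such set is admissible. For ball types $\kappa,\kappa'$, we require:

- (A1) if $\kappa(e)=\kappa'(e)$, then $\mathcal C=\emptyset$;
- (A2) if $\kappa'(e)=\kappa(\omega)\in\mathcal C$ and $|\omega|<r$, then $\kappa'(\sigma)=\kappa(\sigma\omega)\in\mathcal C$ for all $\sigma$, and likewise with $\kappa,\kappa'$ exchanged.

The empty set is always admissible.

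**Encoding types by biases.** Put
$$y_a=1-\prod_{\ell\in\mathcal P_a}(1-\epsilon2^\ell),\qquad p_a=y_a(1-\nu_a)+(1-y_a)\nu_a,$$
with rationals $\nu_a\in(0,\epsilon^2)$ chosen to make the $p_a$ distinct. Let $\nu=2\min_a\nu_a$. Since $|p_a/\epsilon-m(\mathcal P_a)|<\zeta/2$, we can choose disjoint rational intervals
$$I_a\subseteq\big[\epsilon(m(\mathcal P_a)-\zeta),\ \epsilon(m(\mathcal P_a)+\zeta)\big]$$
with $p_a$ in the interior of $I_a$.

Given a law $\mu$, change the signs of coordinates so that all means are nonnegative, and let $E_i=\{X_i=-1\}$. Coordinate $i$ *has type $a$* if $\mathbb P(E_i)\in I_a$. Accordingly we call it a point or a ball. Two typed coordinates *overlap in $\mathcal C$* if $\mathcal C$ is admissible for their types and
$$|\mathbb P(E_i\cap E_j)/\epsilon-m(\mathcal C)|\le\zeta.$$
They *conflict* if there is no such $\mathcal C$. A point of color $\ell$ and a ball are *incident* if they overlap in $\{\ell\}$.

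Define
$$\Phi(\mu_{ij})=\begin{cases}\mathbf 1\{\ell=\kappa(e)\}+\dfrac{4^\ell}{\sum_{\ell'\in\mathcal P_\kappa}4^{\ell'}}&\text{for an incident pair of types }\ell,\kappa,\\[2mm]-L&\text{for a conflict},\\0&\text{otherwise.}\end{cases}\tag{3}$$
For an incident pair, credit the first term to the point and the second to the ball.

Call a pair *exact* if its marginal probabilities are $p_a,p_b$ for some types $a,b$, and $|\mathbb P(E_i\cap E_j)/\epsilon-m(\mathcal C)|\le\zeta/2$ for an admissible $\mathcal C$.

**Lemma 3.** If the machine halts, some $(\Delta,\nu)$-local law has only exact pairs and satisfies $\sum_{i<j}\Phi(\mu_{ij})=n$. Otherwise, $\sum_{i<j}\Phi(\mu_{ij})\le(1-\gamma)n$ for every law.

*Proof.* Suppose the machine halts, and take an action in which every element passes. Color $\Omega$ greedily by $\chi:\Omega\to[Q]$ so that distinct $x,y$ have different colors whenever $\mathcal Wx\cap\mathcal Wy\ne\emptyset$. Since $\mathcal W$ is closed under inversion, $\chi$ is injective on each $\mathcal Wx$.

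Take independent events $H_x$ of probability $\epsilon2^{\chi(x)}$. For each $x$, create two coordinates:

- a point of type $\chi(x)$, equal to $-1$ exactly on $H_x$;
- a ball of type $\kappa_x(\omega)=\chi(\omega x)$, equal to $-1$ exactly on $\bigcup_{y\in\mathcal Wx}H_y$.

Then flip each coordinate of type $a$ independently with probability $\nu_a$. The maps $\kappa_x$ satisfy (T1) and (T2). Joining coordinates that use a common $H_y$ shows that the law is $(\Delta,\nu)$-local.

For two coordinates, let $\mathcal C$ be the set of colors of their common events $H_y$. Then $|\mathbb P(E_i\cap E_j)/\epsilon-m(\mathcal C)|\le2B^2\epsilon\le\zeta/2$. Condition (A1) follows from the coloring. The hypothesis of (A2) for $\kappa_x,\kappa_y$ forces $y=\omega x$, so $\sigma y=\sigma\omega x$ lies in both $\mathcal Wx$ and $\mathcal Wy$. Hence all pairs are exact. Every coordinate has credit $1$, so the total score is $n$.

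For the second assertion, suppose some law has total score greater than $(1-\gamma)n$. We construct an action that contradicts Lemma 2.

*Step 1: Removing conflicts.* If two balls are incident with the same point, their events intersect with probability at least $\epsilon(2-3\zeta)$. By (A1), they conflict if their center colors agree. So a conflict-free set of balls incident with a given point has at most $Q$ members.

Next, suppose $k\le B$ pairwise nonconflicting points, of colors $\ell_1,\dots,\ell_k$, are incident with a ball of type $\kappa$. Bonferroni's inequality gives
$$m(\mathcal P_\kappa)+\zeta\ge\sum_{h=1}^k(2^{\ell_h}-\zeta)-\binom k2\zeta.$$
The error terms total at most $B^2\zeta<1$, so by integrality
$$\sum_h2^{\ell_h}\le m(\mathcal P_\kappa).\tag{4}$$
This excludes $k=B$. Thus every conflict-free set of coordinates incident with a given coordinate has fewer than $B$ members.

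Let $d_i$ be the number of conflicts involving $i$. The Caro–Wei bound [22] states that a graph has an independent set of size at least $\sum_j1/(\deg j+1)$. Applied to the conflicts among the coordinates incident with $i$, it gives
$$\sum_{j\text{ incident with }i}\frac1{d_j+1}\le B.$$
If $d_i\ge1$, at most $2Bd_i$ of these $j$ have $d_j\le d_i$. Charge each incident pair that touches a conflict to an endpoint of larger conflict degree. The number of such pairs is at most $2B\sum_id_i$, which is $4B$ times the number of conflicts, and each scores at most $2$.

As $L=8B$, deleting all coordinates that are untyped or in a conflict does not lower the score. Let $n'$ coordinates remain. Their score exceeds $(1-\gamma)n'$.

*Step 2: Most coordinates have credit one.* A point now has credit $0$ or $1$. Consider a ball incident with $n_\ell$ points of each color $\ell$ in its palette. If every $n_\ell=1$, its credit is $1$.

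Otherwise let $\ell$ be the largest color in the palette with $n_\ell\ne1$. By (4), $n_\ell=0$ and $\sum_{\ell'<\ell}n_{\ell'}2^{\ell'}<2^{\ell+1}$. Hence $\sum_{\ell'<\ell}n_{\ell'}4^{\ell'}<4^\ell$. The credit is then below $1$, and by integrality it is at most $1-B^{-2}$.

Call a coordinate *full* if its credit is $1$. The number $n_0$ of other coordinates satisfies $n_0<\gamma B^2n'$. The *center* of a full ball is its incident point of the center color. Let $\Omega$ be the set of centers, which is in bijection with the set of full balls. A point outside $\Omega$ either is not full or is incident with a ball that is not full, so there are at most $Bn_0$ such points. Thus $n'\le2|\Omega|+(B+1)n_0$, and $|\Omega|\ge n'/3>0$.

*Step 3: Building the action.* For $x\in\Omega$, let $\kappa_x$ be the type of its ball, and let $x[\omega]$ be the point of color $\kappa_x(\omega)$ incident with that ball. We claim that
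$$y=x[\omega]\in\Omega,\quad|\omega|<r\quad\Longrightarrow\quad y[\sigma]=x[\sigma\omega].\tag{5}$$
If $y=x$, this is (T2). Otherwise, let $\mathcal C$ be the set of colors of the points incident with both balls.

By the Bonferroni estimate of Step 1 and the definition of incidence, the event of a full ball differs from the union of the events of its points by probability at most $2B^2\epsilon\zeta$. Events of distinct points intersect with probability at most $\epsilon\zeta$. So the two unions intersect with probability within $2B^2\epsilon\zeta$ of $\epsilon m(\mathcal C)$, and the two ball events intersect with probability within $0.6\epsilon$ of $\epsilon m(\mathcal C)$.

The balls do not conflict, so they overlap in exactly this $\mathcal C$, which is therefore admissible. Now (A2) gives (5).

By (5) and (T1), the maps $x\mapsto x[\sigma]$ and $x\mapsto x[\sigma^{-1}]$, restricted to where their values lie in $\Omega$, are mutually inverse partial bijections. Extend them to mutually inverse permutations of $\Omega$.

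If all $x[\omega]$ lie in $\Omega$, induction with (5) gives $\omega x=x[\omega]$, and $x$ passes by (T1). Each point is incident with fewer than $B$ balls. Hence at most $B^2n_0<\gamma_0n'/4<\gamma_0|\Omega|$ elements fail, contradicting Lemma 2. ∎

### C. Realizing the Score

Describe a pair law $\pi$ by its means $\beta,\beta'$ and its covariance $c\in[-1,1]$. For even polynomials $f,g$, define the polynomial
$$[f,g](\beta,\beta',c)=-\sum_{k\ge2}\frac{(-c)^{k-2}}{k!\,(k-2)!}\Big(f^{(k)}(\beta)g^{(k)}(\beta')+g^{(k)}(\beta)f^{(k)}(\beta')\Big).\tag{6}$$
It is bilinear and symmetric in $f,g$, and $[f,z^2]=-f''(\beta)-f''(\beta')$.

**Lemma 4.** Given rational even polynomials $f,g$ and a rational $\lambda>0$, one can compute rational directions $v,w$ supported in $[0,1/3]$ such that
$$\big|\Gamma(\pi)-c^2[f,g]\big|\le\lambda c^2/2\quad\text{for all }\pi.$$

*Proof.* The two noisy bits equal $(s,s')$ with probability
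$$\tfrac14\big[(1+s\rho\beta)(1+s'\rho'\beta')+ss'\rho\rho'c\big].$$
Use $(1+z)\ln(1+z)-z=\sum_{k\ge2}(-z)^k/(k(k-1))$ and, for $k\ge2$,
$$\partial_\beta^k\varphi(\rho\beta)=(-1)^k(k-2)!\cdot\tfrac12\sum_{s=\pm1}(s\rho)^k(1+s\rho\beta)^{1-k}.$$
This gives
$$I_\pi(\rho,\rho')=\sum_{k\ge2}\frac{(-c)^k}{k!\,(k-2)!}\;\partial_\beta^k\varphi(\rho\beta)\;\partial_{\beta'}^k\varphi(\rho'\beta').\tag{7}$$
For complex $|\rho|,|\rho'|\le1/3$ we have $|\rho/(1+s\rho\beta)|\le1/2$, and likewise for $\rho'$. So the series is analytic there and bounded by $c^2$. By Cauchy's estimate, its coefficient of $\rho^{2j}\rho'^{2j'}$ is at most $c^29^{j+j'}$ in absolute value. Only such monomials, with $j,j'\ge1$, occur.

Let $2h$ bound the degrees of $f$ and $g$, and write $f=\sum_jf_jz^{2j}$. For small rational $\tau$, solve a Vandermonde system to obtain weights on $\tau,2\tau,\dots,h\tau$ with
$$\int\rho^{2j}dv=2j(2j-1)f_j,\qquad1\le j\le h.$$
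Place the balancing mass at $0$, and define $w$ from $g$ in the same way.

By (7) and the series for $\varphi$, the terms with $j,j'\le h$ contribute exactly $c^2[f,g]$ to (2). Since $\|v\|=O(\tau^{-2h})$,
$$\sum_{j>h}9^j\Big|\int\rho^{2j}dv\Big|=O(\tau^2),$$
and the same holds for $w$. The other terms therefore contribute $O(\tau^2)c^2$, with a computable constant independent of $\pi$. Take $\tau$ small enough. ∎

**Lemma 5.** For every rational $\lambda>0$, one can compute $v,w$ as in Lemma 4 such that $\Gamma\le\Phi$ on all pairs and $\Gamma\ge\Phi-6\lambda$ on exact pairs.

*Proof.* Both functions are invariant under sign changes, so assume $\beta,\beta'\ge0$. Put $\beta_a=1-2p_a>0$. When the means are $\beta_a,\beta_b$, we have $\mathbb P(E_i\cap E_j)/\epsilon=o(c)$, where $o(c)=(p_ap_b+c/4)/\epsilon$.

*A continuous target.* Define a piecewise linear function $S_{ab}$ on $[-1,1]$ as follows. Where $o(c)$ is within $\zeta/2$ of $m(\mathcal C)$ for an admissible $\mathcal C$, it equals the score of a pair overlapping in $\mathcal C$. Where $o(c)$ is at distance at least $3\zeta/4$ from all these values, it equals $-L$. Interpolate linearly in between.

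Since $o(0)\le\zeta/8$, the function $S_{ab}$ vanishes near $c=0$. It equals $\Phi$ on exact pairs. Moreover, for sufficiently small $\xi>0$,
$$S_{ab}(c)\le\Phi(\pi)\quad\text{whenever }|\beta-\beta_a|\le\xi,\ |\beta'-\beta_b|\le\xi.\tag{8}$$
Indeed, for small $\xi$ the types are $a,b$, and $\mathbb P(E_i\cap E_j)/\epsilon$ is within $\zeta/4$ of $o(c)$.

*Polynomial approximation.* Choose an odd $D$ at least the number of unordered pairs of types, equal types included. Give each pair its own residue modulo $D$.

If $k\ge5$ has the residue of $\{a,b\}$, then $S_{ab}(c)/c^k$ is continuous. The map $c\mapsto c^D$ is injective, so Weierstrass's theorem approximates this function by a polynomial in $c^D$. Hence there is a rational polynomial $P_{ab}$ with
$$|P_{ab}(c)-S_{ab}(c)/c^2|\le\lambda\quad\text{on }[-1,1],$$
all of whose monomials are $c^{k-2}$ with $k\ge5$ in the residue class of $\{a,b\}$. Let $k_0\ge5$ bound all these $k$.

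*Interpolation.* Fix an order $(a,b)$ for each pair. By Hermite interpolation at the points $\pm\beta_b$, choose an even polynomial $g_1$ with the following derivatives for $2\le k\le k_0$. If $k\ge5$ belongs to the class of $(a,b)$, then $g_1^{(k)}(\beta_b)=1$. All other values $g_1^{(k)}(\beta_{b'})$ are zero.

Let $d=\max(k_0,\deg g_1)$. Choose an even polynomial $f_1$ with the following derivatives for $2\le k\le d$:

- $f_1^{(4)}(\beta_a)=1$ for every $a$;
- if $5\le k\le k_0$ belongs to the class of $(a,b)$, then $f_1^{(k)}(\beta_a)$ makes the $k$th term of (6) at $(\beta_a,\beta_b)$ equal to the corresponding term of $P_{ab}$;
- all other values $f_1^{(k)}(\beta_{a'})$ are zero.

Derivatives of $g_1$ beyond order $d$ vanish identically, so
$$[f_1,g_1](\beta_a,\beta_b,c)=P_{ab}(c)\quad\text{for all }a,b.$$

The polynomial $f_1''$ has a strict local minimum, equal to zero, at each $\beta_a$. Add to $f_1''$ a large multiple of $\prod_a(z^2-\beta_a^2)^{2d}$. This preserves the prescribed derivatives and makes $f_1''$ positive on $[0,1]$ away from the $\beta_a$.

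Shrink $\xi$ so that $[f_1,g_1]\le S_{ab}(c)/c^2+2\lambda$ in the neighborhoods of (8). Put $f=\Lambda f_1+\lambda z^2$ and $g=z^2+g_1/\Lambda$. Then
$$[f,g]=-\Lambda\big(f_1''(\beta)+f_1''(\beta')\big)+[f_1,g_1]-4\lambda+\frac\lambda\Lambda[z^2,g_1].\tag{9}$$
Take $\Lambda$ so large that the last term has absolute value at most $\lambda/2$, and that $[f,g]\le-L/(\epsilon\zeta)^2-\lambda$ outside the neighborhoods of (8). Apply Lemma 4.

*Verification.* Inside these neighborhoods, (8) and (9) give $\Gamma\le S_{ab}-\lambda c^2\le\Phi$. Outside them, $\Gamma\le-Lc^2/(\epsilon\zeta)^2$. This is at most $\Phi$, because a conflict has $c\ge4(\epsilon\zeta-\epsilon^2B^2)\ge\epsilon\zeta$, and all other scores are nonnegative. On an exact pair, the first term of (9) vanishes, so $\Gamma\ge S_{ab}-6\lambda=\Phi-6\lambda$.

All choices are effective. The interpolation is linear algebra. The polynomials $P_{ab}$ and the constants can be found by search, since their required properties are decidable sentences over the real field. ∎

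To prove Theorem 2, take $\lambda=\gamma/(12\Delta)$. Part (b) follows from Lemmas 3 and 5. For (a), the local law of Lemma 3 has at most $\Delta n/2$ dependent pairs, and $\Gamma=\Phi=0$ on the others. Replacing $\Phi$ by $\Gamma$ therefore loses at most $\gamma n/4$. ∎

## VII. Proof of Proposition 1

Fix a machine and the data of Theorem 2. All constants in $O(\cdot)$ below are computable from these data and are independent of $n$ and $\mu$.

### A. Preliminary Results

For a direction $u$, put
$$K_u(\beta)=\int\big[\varphi(\rho)-\varphi(\rho\beta)\big]\,du(\rho).$$
Send $X^n\sim\mu$ through a symmetric channel $q$. Let $b_i$ be the conditional mean of $X_i$ given all outputs except $Y_i$. Let $\pi_{ij}$ be the conditional law of $(X_i,X_j)$ given all outputs except $Y_i,Y_j$.

**Lemma 6.** The directional derivatives of $F_\mu$ satisfy
$$\partial_uF_\mu(q)=\frac1n\sum_i\mathbb E\,K_u(b_i),\qquad\partial_v\partial_wF_\mu(q)=\frac1n\sum_{i<j}\mathbb E\,\Gamma(\pi_{ij}).$$

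*Proof.* The quantity $nF_\mu(q)$ is the integral, against $q^{\otimes n}$, of the mutual information at fixed parameters $\rho_1,\dots,\rho_n$. Differentiation replaces one factor by $u$, or two distinct factors by $v$ and $w$. Any term that does not depend on a replaced parameter integrates to zero.

For the first derivative, the remaining term is the information carried by $Y_i$ given the other outputs. It equals $\mathbb E[\varphi(\rho_i)-\varphi(\rho_ib_i)]$.

For the second, let $Z$ denote the outputs other than $Y_i,Y_j$. Then
$$I(X^n;Y_iY_j|Z)=I(X^n;Y_i|Z)+I(X^n;Y_j|Z)-I(Y_i;Y_j|Z).$$
Only the last term survives. Summing over ordered pairs gives (2). ∎

**Lemma 7.** Suppose $q(\{0\})\ge1-p$ with $p\le1/(2\Delta)$.

(a) If the machine halts, the law of Theorem 2(a) satisfies $\partial_v\partial_wF_\mu(q)\ge1-\gamma/4-O(p)$.

(b) Otherwise, every law satisfies $\partial_v\partial_wF_\mu(q)\le1-\gamma+O(p)$.

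*Proof.* (a) If $i,j$ are adjacent and all their other neighbors are erased, then $\pi_{ij}=\mu_{ij}$. This has probability at least $1-2\Delta p$.

If $i,j$ are not adjacent, then $\Gamma(\pi_{ij})=\Gamma(\mu_{ij})=0$ unless they are joined by a path whose interior vertices are unerased. The expected number of such paths from $i$ is at most $\sum_{k\ge1}\Delta^{k+1}p^k\le2\Delta^2p$. Since $\Gamma$ is bounded, $\sum_{i<j}\mathbb E\,\Gamma(\pi_{ij})=\sum_{i<j}\Gamma(\mu_{ij})+O(pn)$.

(b) Let $\mathcal E$ be the set of erased coordinates and $q_0=q(\{0\})$. The event $\{i,j\in\mathcal E\}$ is independent of $\pi_{ij}$. For all $i,j\in\mathcal E$, the laws $\pi_{ij}$ are marginals of a single law, namely the posterior of $(X_i)_{i\in\mathcal E}$ given $Y^n$. Theorem 2(b) applied to this posterior gives
$$q_0^2\sum_{i<j}\mathbb E\,\Gamma(\pi_{ij})=\mathbb E\sum_{\substack{i<j\\ i,j\in\mathcal E}}\Gamma(\pi_{ij})\le(1-\gamma)q_0n.$$
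Divide by $q_0^2n$. ∎

The next lemma supplies a direction that adds nearly constant information.

**Lemma 8.** For rational $0<\alpha\le1/20$, there is an explicit rational direction $u$ with $\|u\|=O(1/\alpha)$ such that $G=K_u(0)\in[1/20,1]$ and
$$G(1-|\beta|)\le K_u(\beta)\le G,\qquad K_u(\beta)\ge G-\frac{2\alpha^2}{(1-|\beta|)^2}.\tag{10}$$

*Proof.* For $k=0,1,2,3$, let $s_k=1+(k+1)\alpha$ and give the point $1/s_k$ weight $(2/\alpha)(-1)^k\binom3ks_k$. Place the balancing mass at $0$. With $\psi_s(\beta)=(s+\beta)^{-2}+(s-\beta)^{-2}$, differentiation gives
$$\partial_s^3\Big(s\big[\varphi(1/s)-\varphi(\beta/s)\big]\Big)=\tfrac12\big[\psi_s(\beta)-\psi_s(1)\big].$$
The integral formula for a third finite difference yields
$$K_u(\beta)=\alpha^2\,\mathbb E\big[\psi_s(1)-\psi_s(\beta)\big],\qquad s=1+\alpha(1+T_1+T_2+T_3),$$
where the $T_i$ are independent and uniform on $[0,1]$.

Thus $K_u$ is even and concave and vanishes at $\pm1$, which proves the first two inequalities. The third follows from $0\le\psi_s(\beta)\le2(1-|\beta|)^{-2}$. Finally, $\alpha\le s-1\le4\alpha$ gives $1/16-2\alpha^2\le G\le1$. ∎

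### B. Construction of the Sources

Let $\eta>0$ be a small rational, fixed at the end, and set
$$\alpha=\eta^4,\qquad\delta=\eta^6,\qquad\theta=20(\|v\|+\|w\|)\delta.$$
Take $u$ from Lemma 8. Let $q$ have mass $\eta$ at each nonzero support point of $u,v,w$, and its remaining mass at $0$. Define
$$q_1=q,\qquad q_2=q+\delta v+\delta w,\qquad q_3=q+\delta v,\qquad q_4=q+\delta w.$$
For each tuple $(\theta_1,\dots,\theta_4)$ of integer multiples of $\eta^{14}$ in $[\theta,3\theta]$, form the source with channels
$$W_k=q_k+\theta_ku\quad(k=1,2),\qquad W_k=q_k-\theta_ku\quad(k=3,4).$$
This is a finite list of rational sources.

All perturbations of $q$ have total variation $O(\eta^2)$. For small $\eta$, every measure in the convex hull of the $q_k$ and $W_k$ is therefore a channel with erasure probability $1-O(\eta)$.

Since $v,w$ are supported in $[0,1/3]$, where $0\le\varphi'\le1$, we have
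$$\delta\big(|K_v(\beta)|+|K_w(\beta)|\big)\le\delta(\|v\|+\|w\|)(1-|\beta|)\le\theta K_u(\beta).\tag{11}$$
For $k\in\{1,2\}$ and $k'\in\{3,4\}$, it follows that $K_{W_k-W_{k'}}\ge\theta K_u\ge0$. Integrating the first formula of Lemma 6 shows that $W_k$ is more capable than $W_{k'}$. So these sources belong to the class of Proposition 1.

Write $\Theta=\theta_1+\dots+\theta_4$ and
$$\square_\mu=F_\mu(q_1)+F_\mu(q_2)-F_\mu(q_3)-F_\mu(q_4)=\int_0^\delta\!\!\int_0^\delta\partial_v\partial_wF_\mu(q+sv+s'w)\,ds\,ds'.\tag{12}$$

### C. Analysis

*1) Converse when the machine does not halt.* Consider any source on the list and any sequence of schemes with rate $R_s$. Secrecy, uniformity, and Fano's inequality give
$$NR_s\le I(S;Y_1^N|M)-I(S;Y_3^N|M)+o(N).$$
We have $I(S;Y_k^N|M)=I(X^N;Y_k^N|M)-I(X^N;Y_k^N|MS)$, and $W_1$ is more capable than $W_3$. Hence
$$R_s\le\mathbb E\big[F_{\mu_M}(W_1)-F_{\mu_M}(W_3)\big]+o(1),$$
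where $\mu_M$ is the law of $X^N$ given $M$. Add the same bound for $W_2,W_4$.

By Lemma 6 and (10), $\partial_uF_\mu\le G$ for every $\mu$. Together with (12) and Lemma 7(b), this gives
$$2C_s(R_p)\le G\Theta+\sup_\mu\square_\mu\le G\Theta+\delta^2\big(1-\gamma+O(\eta)\big).\tag{13}$$

*2) Achievability when the machine halts.* Let $\mu$ be the local law of Theorem 2(a), of length $n$. Take $U$ uniform on $\{\pm1\}^n$, and let $X^n$ be the coordinatewise product of $U$ with an independent sample of $\mu$. Then $X^n$ is uniform, and symmetry of the channels gives $I(X^n;Y_k^n|U)=nF_\mu(W_k)$. Lemma 1 with $V=X^n$ yields
$$C_s(R_p)\ge\min_{k=1,2}F_\mu(W_k)-\max_{k=3,4}F_\mu(W_k).\tag{14}$$

Locality gives $|b_i|\le1-\nu$ for every channel. Hence $\partial_uF_\mu=G+O(\alpha^2)$ by (10). Also, $|F_\mu(q_k)-F_\mu(q)|\le G\theta$ by (11). So the list contains a tuple with
$$\theta_k=2\theta\mp\frac{F_\mu(q_k)-F_\mu(q)}G+O(\eta^{14}),$$
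where the upper sign applies to $k=1,2$ and the lower to $k=3,4$. Since $\theta\alpha^2=O(\eta^{14})$, this tuple satisfies
$$F_\mu(W_k)=F_\mu(q)\pm2G\theta+O(\eta^{14}),\qquad G\Theta=8G\theta-\square_\mu+O(\eta^{14}).$$
Now (14), (12), Lemma 7(a), and $\delta^2=\eta^{12}$ give
$$2C_s(R_p)\ge G\Theta+\square_\mu-O(\eta^{14})\ge G\Theta+\delta^2\big(1-\gamma/4-O(\eta)\big).\tag{15}$$

*3) Conclusion.* Compute an $\eta$ small enough for the construction and such that the $O(\eta)$ terms in (13) and (15) are at most $\gamma/8$. The number $G$ is computable. So, for each source on the list, we can compute a rational $R$ with
$$\delta^2(1-7\gamma/8)<2R-G\Theta<\delta^2(1-3\gamma/8).$$
By (13) and (15), the machine does not halt if and only if every source on the list has capacity below its number $R$. If the capacity were upper semicomputable, the nonhalting machines would be recursively enumerable, which is false. ∎

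*Proof of Corollary 3.* The proof of (13), with $M$ constant, applies to wiretap codes with any input law. The right side of (14) is achievable with strong secrecy by the compound wiretap lower bound [8], [9], applied to blocks of length $n$ with input law $\mu$. The same conclusion follows. ∎

## VIII. Proof of Theorem 1

Take a source from Proposition 1 and call its four outputs $Z_1,\dots,Z_4$. To *split* a finite-valued variable among a nonempty set of participants, view it as an element of a cyclic group and give them uniformly random shares whose sum is the variable. Using independent randomness for each split:

- split $Z_1$ among $\mathcal A_1$ and $Z_2$ among $\mathcal A_2$;
- split $Z_3$ among $\mathcal U_1$ and $Z_4$ among $\mathcal U_2$;
- split $X$ among each of the other minimal authorized sets.

Let $Y_j$ consist of the shares of participant $j$. This is a rational source with the same $X$. The view of a coalition is equivalent to the variables for which it holds all shares, together with independent noise.

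Every authorized set sees $Z_1$, $Z_2$, or $X$, and a set that sees $X^N$ can compute the secret itself. By minimality and the hypothesis, $\mathcal A_1$ sees only $Z_1$ and $\mathcal A_2$ sees only $Z_2$.

An unauthorized set contains no authorized set. It also contains at most one of $\mathcal U_1,\mathcal U_2$, since these are distinct and maximal. So it sees only $Z_3$, only $Z_4$, or nothing, and $\mathcal U_1,\mathcal U_2$ realize the first two cases.

A dealer's scheme therefore works for the new source if and only if it works for the original one. The two capacities are equal, and Proposition 1 proves the theorem. ∎

## IX. Concluding Remarks

For a uniform binary dealer, at least five participants, and $R_p\ge1$, the thresholds $1$ and $J$ are the only ones with a computable capacity. For all the others, no algorithmically generated family of converse bounds is tight for every source.

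The reduction uses participant alphabets that grow with the machine and an accuracy that shrinks with it. It does not settle the problem for fixed participant alphabets or for a fixed $R_p<1$. It also uses four channels, whereas two channels give a single-letter capacity [5]. Whether three binary-input channels already suffice for uncomputability is not resolved here.
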